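\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\In}{\mathcal{I}}
\newcommand{\Sc}{\mathcal{S}}
\newcommand{\mat}[4]{\begin{bmatrix}#1&#2\\#3&#4\end{bmatrix}}
\newcommand{\col}[2]{\begin{bmatrix}#1\\#2\end{bmatrix}}

\title{The critical decay exponent for finite dimensional approximation in Gaussian functional partial canonical correlation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider finitely many jointly Gaussian random functions with an invertible correlation operator, and let $\rho_j$ be the largest $j$th canonical correlation between two of them. Their conditional mutual informations are determined by their partial canonical correlations. If $\sum\rho_j^4<\infty$, these informations are recovered by every exhaustive sequence of finite dimensional linear reductions. If $\rho_j=O(j^{-1/4})$, they are still limits of those of Gaussian vectors. All linear information inequalities for Gaussian vectors then remain valid, even when the information between the functions is infinite. The exponent is sharp. For each $\alpha<1/4$ we construct processes, whose number depends on $\alpha$, that have $\rho_j=O(j^{-\alpha})$ and violate a conditional independence implication derived from Shannon's inequalities. Every exhaustive sequence of reductions of these processes creates an unbounded amount of spurious conditional information.
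\end{abstract}

\noindent\emph{Keywords:} conditional independence; correlation operator; dimension reduction; information inequality; Schatten class

\section{Introduction}\label{sec1}

Partial canonical correlations measure the dependence that remains between two random vectors after a third has been regressed out (Roy \cite{roy}). With functional data they are computed by first replacing every curve by finitely many numbers, and they are interpreted by rules that were established for random vectors. In this paper we ask how weak the dependence between the curves must be for these two practices to be justified.

Let $X_1,\dots,X_p$ be mean zero, jointly Gaussian random elements of a real separable Hilbert space $\mathcal H$, with covariance operators $S_i$. Let $L_i$ be the closed linear span of the variables $\langle X_i,f\rangle$, $f\in\mathcal H$. The standardized principal component scores of $X_i$ are an orthonormal basis of $L_i$, and identify it with a sequence space $\mathcal H_i$. Covariance between $L_i$ and $L_k$ is then represented by a contraction $C_{ik}\colon\mathcal H_k\to\mathcal H_i$, with $C_{ii}=I$. These are the blocks of the correlation operator $Q$ on $\bigoplus_i\mathcal H_i$.

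We call the system \emph{regular} if $Q$ is invertible and $Q-I$ is compact. Given compactness, invertibility only excludes exact linear relations among the $L_i$. Writing $s_j(\cdot)$ for singular values in decreasing order, we measure dependence by the ordinary canonical correlations
\begin{equation}\label{rho}
\rho_j=\max_{i\ne k}s_j(C_{ik}).
\end{equation}

A \emph{triple} $t=(A,B|K)$ consists of disjoint subsets of $\{1,\dots,p\}$, with $A$ and $B$ nonempty. Put $Q_{AB.K}=Q_{AB}-Q_{AK}Q_{KK}^{-1}Q_{KB}$, and define $Q_{AA.K}$ and $Q_{BB.K}$ in the same way. The partial canonical correlations of $X_A$ and $X_B$ given $X_K$ are the singular values of
\begin{equation}\label{R}
R_t=Q_{AA.K}^{-1/2}\,Q_{AB.K}\,Q_{BB.K}^{-1/2}.
\end{equation}
In a regular system $R_t$ is compact and $\|R_t\|<1$. The standard summary of these correlations is
\begin{equation}\label{info}
\In(t)=-\frac12\sum_j\log\bigl(1-s_j(R_t)^2\bigr)\in[0,\infty].
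\end{equation}
This is the conditional mutual information (Gelfand and Yaglom \cite{gy}), and $e^{-2\In(t)}$ is the population value of Wilks' likelihood ratio criterion. We have $\In(t)=0$ exactly when $X_A$ and $X_B$ are conditionally independent given $X_K$, and $\In(t)<\infty$ exactly when $Q_{AB.K}$ is Hilbert--Schmidt.

There are three senses, successively weaker, in which multivariate analysis might govern these quantities. The first concerns computation. A \emph{reduction} replaces each $L_i$ by a finite dimensional subspace. A sequence of reductions is \emph{exhaustive} if the orthogonal projections onto these subspaces tend strongly to the identity. Retaining more and more principal component scores, or coefficients in any fixed orthonormal basis of $\mathcal H$, gives such a sequence. One wants the informations $\In_n(t)$ of the reduced systems to converge to $\In(t)$.

Failing that, some other finite dimensional model might do. We call the system \emph{approximable} if there are regular systems of $p$ Gaussian vectors whose informations converge to $\In(t)$, in $[0,\infty]$, for all $t$ simultaneously.

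The weakest requirement is that the usual rules of inference apply. An \emph{information inequality} is a relation
\begin{equation}\label{ineq}
\sum_t u_t\,\In(t)\le\sum_t u'_t\,\In(t),\qquad u_t,u'_t\ge0,
\end{equation}
that holds for all regular systems of Gaussian vectors. We use the convention $0\cdot\infty=0$. The inequality is of \emph{Shannon type} if it holds whenever $\In(A,B|K)$ is replaced by
\begin{equation}\label{subm}
h(A\cup K)+h(B\cup K)-h(A\cup B\cup K)-h(K)
\end{equation}
for a real submodular set function $h$. It then yields a \emph{Shannon rule}: the conditional independences with $u'_t>0$ imply those with $u_t>0$. These rules hold for every distribution with finite multiinformation, that is, with finite Kullback--Leibler divergence from the product of its marginals. Indeed, if $-h(A)$ is the multiinformation of $X_A$, then \eqref{subm} is nonnegative and vanishes exactly under conditional independence (Studen\'y \cite{st05}, Chapter 2). This covers finite-valued variables and nonsingular Gaussian vectors, and it is the basis of the linear programming approach to reasoning about conditional independence \cite{st05,yeung}.

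Canonical correlations of processes were developed by Eubank and Hsing \cite{eh}, among others, and a partial version for subspaces by Dauxois \textit{et al.}\ \cite{dnr}. Huang and Renaut \cite{hr} obtained \eqref{R} for three processes, proposed to compute it from principal component scores, and suggested that the analysis extends to any finite number of processes. They gave no convergence theory. We have assumed compactness because, contrary to their Theorem 2.1, it is not automatic: if $X'$ is an independent copy of $X$, every canonical correlation of $X$ and $X+X'$ equals $2^{-1/2}$.

When $K$ is empty, $\In(t)$ is the supremum of its finite dimensional values \cite{gy}. Conditioning destroys this monotonicity, since discarding part of $X_K$ can create dependence. The classical way around the difficulty is to assume finite multiinformation, which for a regular system means $\sum\rho_j^2<\infty$; see Baker \cite{baker}. The same condition underlies the functional graphical lasso of Waghmare \textit{et al.}\ \cite{wmp}. Zapata \textit{et al.}\ \cite{zop} assume instead that a common basis splits the problem into independent finite dimensional ones.

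For correlations of order $j^{-\alpha}$, the classical condition requires $\alpha>1/2$. We show that the true threshold for regular systems is $\alpha=1/4$. In Section \ref{sec2} we prove that all exhaustive sequences of reductions converge when $\sum\rho_j^4<\infty$, and that approximability persists at $\rho_j=O(j^{-1/4})$. In Section \ref{sec3} we prove that for each $\alpha<1/4$, given enough processes, even the Shannon rules fail. Theorem \ref{main} combines the two halves. A matrix lemma needed for the construction is proved in the Appendix.

\section{Approximation}\label{sec2}

Let $\Sc_q$ be the class of compact operators with $\|G\|_q^q=\sum_js_j(G)^q<\infty$. Thus $\sum\rho_j^q<\infty$ means that $Q-I\in\Sc_q$. We use two standard facts (Simon \cite{simon}). The first is H\"older's inequality for these norms. The second is that if self-adjoint operators $D_n$ converge strongly to $D$ and $G\in\Sc_q$, $1\le q<\infty$, then $D_nG\to DG$ and $GD_n\to GD$ in $\Sc_q$. If $G$ is only compact, the convergence holds in operator norm.

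\begin{lemma}\label{cont}
Let $Q_n$ and $Q$ belong to regular systems, with $\|Q_n-Q\|\to0$, and let $t=(A,B|K)$. If $\In(t)=\infty$, then $\In_n(t)\to\infty$. If $\In(t)<\infty$ and $(Q_n)_{AB.K}\to Q_{AB.K}$ in $\Sc_2$, then $\In_n(t)\to\In(t)$.
\end{lemma}

\begin{proof}
The operators \eqref{R} converge in norm, so each singular value converges. Fatou's lemma gives the first claim. In the second case they also converge in $\Sc_2$, so the sequences of squared singular values converge in $\ell^1$. Their terms stay in an interval $[0,c]$ with $c<1$, on which $\log(1-x)$ is Lipschitz.
\end{proof}

The fourth power enters because the error caused by discarding part of $X_K$ is a product of two correlation operators.

\begin{theorem}\label{reduce}
If a regular system has $\sum\rho_j^4<\infty$, then $\In_n(t)\to\In(t)$ for every triple $t$ and every exhaustive sequence of reductions.
\end{theorem}

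\begin{proof}
Let $P_n$ be the block diagonal projection that defines the $n$th reduction; we use the same symbol for its diagonal blocks. Put $Q_n=I+P_n(Q-I)P_n$. This is the correlation operator of the reduced vectors with independent coordinates appended, which leaves their informations unchanged. We have $\|Q_n-Q\|\to0$ and
\[
(Q_n)_{AB.K}=P_nQ_{AB.K}P_n+P_nQ_{AK}D_nQ_{KB}P_n,\qquad
D_n=Q_{KK}^{-1}-P_n(Q_n)_{KK}^{-1}P_n .
\]
Since $D_n\to0$ strongly, the last term has $\Sc_2$ norm at most $\|Q_{AK}\|_4\|D_nQ_{KB}\|_4\to0$. If $\In(t)<\infty$, the first term tends to $Q_{AB.K}$ in $\Sc_2$. Now apply Lemma \ref{cont}.
\end{proof}

To reach $\rho_j=O(j^{-1/4})$ we replace the projection by a gradual taper. The use of almost commuting cutoffs comes from Voiculescu \cite{voi}, and the weights are chosen as in the recurrence criterion of Nash-Williams \cite{nw}. The additional point is that blocks which behave like products of two others have to be tapered twice.

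\begin{theorem}\label{taper}
Suppose that a regular system has $\rho_j\le r_j$, where $r_j$ is positive and nonincreasing and
\begin{equation}\label{test}
\sum_jr_j^6<\infty,\qquad \sum_j\frac1{j^2r_j^4}=\infty .
\end{equation}
Then the system is approximable, and it satisfies every information inequality. In particular, this is so if $\rho_j=O(j^{-1/4})$.
\end{theorem}

\begin{proof}
Throughout, $G$ and $G'$ denote blocks $C_{ik}$ with $i\ne k$, regarded as operators on $\bigoplus_i\mathcal H_i$. This family is closed under adjoints.

We first build the taper. Put $\beta=2p$ and $E_{i,0}=\{0\}$. Let $E_{i,m}\subset\mathcal H_i$ be spanned by $E_{i,m-1}$, by the $m$th coordinate vector (if there is one), and, for each $k\ne i$, by $C_{ik}E_{k,m-1}$ and the first $\beta^m$ right singular vectors of $C_{ki}$. The numbers $d_m=\max_i\dim E_{i,m}$ satisfy $d_m\le pd_{m-1}+p\beta^m$, so $d_m\le2p\beta^m$. The projections $P_m$ onto $\bigoplus_iE_{i,m}$ increase to $I$, and for $m\ge1$
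\[
(I-P_{m+1})GP_m=0,\qquad \|G(I-P_m)\|\le r_{\beta^m},\qquad\|(I-P_m)G\|\le r_{\beta^m}.
\]
For $m\ge2$ put $\Pi_m=P_{m+1}-P_{m-1}$. The commutator
\[
[P_m,G]=P_mG(I-P_m)-(I-P_m)GP_m
\]
has norm at most $r_{\beta^m}$ and equals $\Pi_m[P_m,G]\Pi_m$. Hence, for any operator $D$ with $\|\Pi_mD\|\le r_{\beta^{m-1}}$,
\begin{equation}\label{vm}
\|[P_m,G]D\|_2^2\le v_m:=2p^2\beta^{m+1}r_{\beta^{m-1}}^4 .
\end{equation}
The sum of $j^{-2}r_j^{-4}$ over $\beta^{m-2}<j\le\beta^{m-1}$ is at most a constant times $1/v_m$. So \eqref{test} gives $\sum1/v_m=\infty$.

For $n\ge2$ choose a finite set $\mathcal M_n$ of integers $m\ge n$, all of one parity, with $\sum_{m\in\mathcal M_n}1/v_m\ge n$. Take weights $w_m$ on $\mathcal M_n$ that are proportional to $1/v_m$ and sum to one, and set $\chi=\chi_n=\sum w_mP_m$. This is a block diagonal operator of finite rank with $P_n\le\chi\le I$, so $\chi\to I$ strongly. The $\Pi_m$, $m\in\mathcal M_n$, are mutually orthogonal and commute with $\chi$. Therefore \eqref{vm} gives
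\[
\|[\chi,G]D\|_2^2\le\sum w_m^2v_m\le1/n\qquad\text{for }D=G'\text{ and for }D=\chi G'.
\]
Taking adjoints gives the same bound for $G[\chi,G']$. It follows that
\begin{equation}\label{mult}
(\chi G\chi)(\chi G'\chi)-\chi^2GG'\chi^2=-\chi[\chi,G]\chi G'\chi+\chi^2G[\chi,G']\chi\longrightarrow0\quad\text{in }\Sc_2 .
\end{equation}

Now define $Q_n$ to have identity diagonal blocks and off-diagonal blocks
\[
C^{(n)}_{ik}=\begin{cases}\chi^2C_{ik}\chi^2&\text{if }C_{ik}\in\Sc_3,\\ \chi C_{ik}\chi&\text{otherwise.}\end{cases}
\]
Every block converges in $\Sc_6$, and those of the first kind converge in $\Sc_3$. In particular $Q_n$ is positive and invertible for large $n$. Apart from independent coordinates, it is the correlation operator of $p$ Gaussian vectors.

By Lemma \ref{cont}, it remains to show that $(Q_n)_{ik.K}\to Q_{ik.K}$ in $\Sc_2$ whenever $i,k\notin K$ are distinct and $Q_{ik.K}\in\Sc_2$. Write
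\[
Q_{ik.K}=C_{ik}-\sum_{l\in K}C_{il}C_{lk}+Q_{iK}(Q_{KK}-I)Q_{KK}^{-1}Q_{Kk}.
\]
The last term contains three factors from $\Sc_6$. So it lies in $\Sc_2$ and is the $\Sc_2$ limit of the corresponding term for $Q_n$. The same is true of each product $C_{il}C_{lk}$ that has a factor in $\Sc_3$. What is left is
\[
L=C_{ik}-\sum_{l\in K_0}C_{il}C_{lk},
\]
where $K_0$ consists of those $l\in K$ for which neither factor is in $\Sc_3$. We must have $L\in\Sc_2$. Each product lies in $\Sc_3$, so $C_{ik}\in\Sc_3$ as well. The corresponding expression for $Q_n$ is therefore
\[
\chi^2C_{ik}\chi^2-\sum_{l\in K_0}(\chi C_{il}\chi)(\chi C_{lk}\chi).
\]
By \eqref{mult} this differs from $\chi^2L\chi^2$ by a term that tends to zero in $\Sc_2$, and $\chi^2L\chi^2\to L$ in $\Sc_2$. This proves approximability. Inequalities of the form \eqref{ineq} pass to limits in $[0,\infty]$.
\end{proof}

Two examples indicate the scope of these results.

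\begin{example}\label{pca}
No larger envelope can replace fourth power summability in Theorem \ref{reduce}, even for three processes and principal components. Let $1>r_j\downarrow0$ with $\sum r_j^4=\infty$. Choose a strictly increasing integer sequence $\pi(j)$ with $\sum_{j<l\le\pi(j)}r_l^4\ge j$. Take independent standard normal variables $\xi_j,\xi_j',\xi_j''$, and let the $j$th standardized scores of $X_1,X_2,X_3$ be
\[
\xi_j,\qquad r_j\xi_{\pi(j)}+(1-r_j^2)^{1/2}\xi_j',\qquad r_j\xi_{\pi(j)}+(1-r_j^2)^{1/2}\xi_j''.
\]
This system is regular, $\rho_j=r_j$ and $\In(2,3|1)=0$. Keep $n$ scores of each process, where $\pi(j)\le n<\pi(j+1)$. The nonzero partial canonical correlations are then $r_l^2$ for $j<l\le n$. Hence $\In_n(2,3|1)\ge j/2$, which tends to infinity.
\end{example}

\begin{example}
Let $B_1,\dots,B_p$ be independent Brownian motions on $[0,1]$. Put $X_1=B_1$ and $X_i=B_i+J^\alpha B_1$ for $i\ge2$, where $J^\alpha$ is Riemann--Liouville integration of order $\alpha$. The singular values of $J^\alpha$ are of exact order $j^{-\alpha}$ (Dostani\'c \cite{dos}), and hence so are the $\rho_j$. For $1/4<\alpha\le1/2$ the information between $X_1$ and $X_i$ is infinite, yet Theorem \ref{reduce} applies.
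\end{example}

\section{Failure below the exponent $1/4$}\label{sec3}

The failure in Example \ref{pca} can be repaired by keeping more scores of $X_1$. We now construct systems for which no repair is possible.

We start with the rule that will be violated. It consists of $2N$ copies of an identity of Studen\'y \cite{st89}, arranged in a cycle in the spirit of \cite{st92}. Label $p=3N+2$ variables as $X$, $Y$ and $U_m,V_m,W_m$ for $1\le m\le N$. Juxtaposition denotes union. We write $U$, $V$, $W$ for the full families, $U_{<m}$ and $U_{>m}$ for the evident subfamilies, and $W_{-m}$ for $W$ with $W_m$ removed. Put $K_m=U_{<m}W$ and $K_m'=U_{>m}W_{-m}$. Let $\mathcal T_N$ consist of the $6N$ triples
\begin{gather}
(U_m,V_m|K_mX),\qquad(U_m,V_m|K_mY),\qquad(X,Y|K_mU_mV_m),\label{up}\\
(U_m,W_m|K'_mY),\qquad(U_m,W_m|K'_mX),\qquad(X,Y|K'_m).\label{down}
\end{gather}

\begin{proposition}\label{rule}
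The following inequality is of Shannon type:
\begin{equation}\label{cycle}
\In(U_1,V_1|W)\le\sum_{t\in\mathcal T_N}\In(t).
\end{equation}
\end{proposition}

\begin{proof}
Let $\In$ be given by \eqref{subm}, so that all its values are finite and nonnegative. For single variables $u$ and $v$, expansion shows that
\begin{multline*}
\In(X,Y|K)+\In(X,Y|Kuv)+\In(u,v|KX)+\In(u,v|KY)\\
=\In(X,Y|Ku)+\In(X,Y|Kv)+\In(u,v|K)+\In(u,v|KXY).
\end{multline*}
Let $e_m$ and $e_m'$ be the sums of $\In$ over \eqref{up} and \eqref{down}. Take $(K,u,v)=(K_m,U_m,V_m)$ and then $(K_m',U_m,W_m)$, and drop terms on the right. This gives
\begin{align*}
\In(X,Y|U_{<m}W)+e_m&\ge\In(X,Y|U_{\le m}W)+\In(U_m,V_m|K_m),\\
\In(X,Y|U_{\ge m}W)+e'_m&\ge\In(X,Y|U_{>m}W).
\end{align*}
When these $2N$ inequalities are added, the displayed terms in $X,Y$ cancel.
\end{proof}

The statements \eqref{up} will be produced by the following operation. Let $M$ and $M'$ be positive invertible operators on $\mathcal K\oplus\mathcal K$, for a real Hilbert space $\mathcal K$. A \emph{step from $M$ to $M'$} is a quadruple $(a,b,c,d)$ of bounded operators on $\mathcal K$ such that
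\begin{equation}\label{step}
M=M'+\col cd\col cd^*,\qquad M'_{12}=ab^*,\qquad a^*(M'_{11})^{-1}c=b^*(M'_{22})^{-1}d=:\sigma .
\end{equation}
Its \emph{size} is the largest of the norms of $a,b,c,d$.

One should think of $M$ and $M'$ as the covariances of $(X,Y)$ before and after conditioning on one more $U_m$. In finite dimensions a step cannot increase the information between $X$ and $Y$, which is about $\|M_{12}\|_2^2/2$ when $M$ is near $I$. The next lemma shows that, at an arbitrarily small loss, a sequence of steps can redistribute this information among four coordinates. It is proved in the Appendix.

\begin{lemma}\label{block}
Let $T,T'$ be real $4\times4$ matrices with positive determinants and $\|T'\|_2<\|T\|_2$. There is a number $s_0$ with the following property. Let $H,H'$ be symmetric $8\times8$ matrices with
\[
H_{12}=T,\qquad H'_{12}=T',\qquad H_{ii}-H'_{ii}>s_0I\quad(i=1,2).
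\]
Then there are an integer $n_0$ and $\kappa,\varepsilon_0>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and all symmetric $\tilde H,\tilde H'$ within $\varepsilon_0$ of $H,H'$, one can pass from $I+\varepsilon\tilde H$ to $I+\varepsilon\tilde H'$ in $n_0$ steps. Each step has size at most $\kappa\varepsilon^{1/2}$ and $\|\sigma\|\ge\varepsilon/\kappa$.
\end{lemma}

We use the lemma to pass from an operator to its inverse. Both have the same canonical correlations, so in finite dimensions this would leave no room for any loss. On a tree, however, the loss at each level can be made good from the next one. A similar transport from infinity lies behind the representation of operators with nonzero trace by commutators of compact operators (Pearcy and Topping \cite{pt}, Anderson \cite{and}).

Fix $0<\alpha<1/4$. Call a family of operators $G=G(\varepsilon)$ \emph{small} if $\sup_jj^\alpha s_j(G)\to0$ as $\varepsilon\to0$. Since $s_{2j-1}(G+G')\le s_j(G)+s_j(G')$, smallness is preserved by finite sums. It is also preserved by adjoints, by multiplication with uniformly bounded operators, and by forming finite block matrices. Consequently $f(G)-f(0)I$ is small if $G$ is small and $f$ is analytic at $0$.

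\begin{proposition}\label{chain}
There is an integer $N$, depending only on $\alpha$, with the following property. For all sufficiently small $\varepsilon>0$ there are operators $M_0,\dots,M_N$ on $\ell^2\oplus\ell^2$ with $M_N=M_0^{-1}$, and steps $(a_m,b_m,c_m,d_m)$ from $M_{m-1}$ to $M_m$. The families $M_m-I,a_m,b_m,c_m,d_m$ are small, and the operator $\sigma_1$ of the first step is not Hilbert--Schmidt.
\end{proposition}

\begin{proof}
Put $\theta=3^{-2\alpha}$, so that $\theta<1$ and $3\theta^2>1$. Index the coordinates of $\ell^2$ by the edges of the infinite tree in which every vertex has degree four. Fix a root. An edge has level $n$ if it joins vertices at depths $n$ and $n+1$. Let $D$ and $D'$ be diagonal operators whose entries at level $n$ are $\theta^n$ and $g_n\theta^n$, where $g_n=(1/2)^{1/2}$ for even $n$ and $g_n=(3/2)^{1/2}$ for odd $n$. For a constant $s$ to be chosen, set
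\[
M_0=I+\varepsilon\mat{sD}DD{sD},\qquad \bar M=I+\varepsilon\mat0{D'}{D'}0 .
\]
The star of a vertex is the set of its four edges. The stars of the vertices at even depth partition the edges, and so do those of the vertices at odd depth. The operators $M_0$, $\bar M$ and $M_0^{-1}$ are direct sums of $8\times8$ blocks with respect to either partition. We go from $M_0$ to $\bar M$ on the even stars, and from $\bar M$ to $M_0^{-1}$ on the odd stars. At a vertex of depth $n$ we apply Lemma \ref{block} with $\varepsilon\theta^n$ in place of $\varepsilon$.

Only three pairs $(T,T')$ occur. At the root, $T=I$ and $T'=g_0I$. At depth $n\ge1$ the star has one edge of level $n-1$ and three of level $n$. Write
\[
\Delta=\diag(\theta^{-1},1,1,1),\qquad \Delta_n=\diag(g_{n-1}\theta^{-1},g_n,g_n,g_n).
\]
Then $(T,T')=(\Delta,\Delta_n)$ for even $n$, and $(T,T')=(\Delta_n,-\Delta)$ for odd $n$. All these matrices have positive determinant, and in both cases
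\[
\|T\|_2^2-\|T'\|_2^2=\tfrac12\bigl(3-\theta^{-2}\bigr)>0 .
\]
The differences $H_{ii}-H'_{ii}$ are $sI$ at the root and $s\Delta\ge sI$ elsewhere. Choose $s$ larger than the three values of $s_0$. The end points are exactly of the form $I+\varepsilon\theta^nH$ and $I+\varepsilon\theta^nH'$, except that the block of $M_0^{-1}$ has $\tilde H'=H'+O(\varepsilon\theta^n)$. Thus, for small $\varepsilon$, the lemma applies at every vertex with common constants.

To give all the chains the same length, append to the shorter ones steps with $c=d=0$, $a=(\varepsilon\theta^n)^{1/2}I$ and $b=(\varepsilon\theta^n)^{1/2}(\tilde H'_{12})^*$, enlarging $\kappa$ if necessary. Direct sums over the stars now give steps from $M_0$ to $\bar M$, and from there to $M_0^{-1}$.

The blocks of $a_m,b_m,c_m,d_m$ at depth $n$ have norm at most $\kappa\varepsilon^{1/2}3^{-\alpha n}$, and fewer than $2\cdot3^n$ vertices have depth at most $n$. So these operators have singular values $O(\varepsilon^{1/2}j^{-\alpha})$ and are small. The same count shows that $M_0-I$ is small, and then so is every $M_m-I$ by \eqref{step}. Finally,
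\[
\|\sigma_1\|_2^2\ge\sum_{n\text{ even}}3^n(\varepsilon\theta^n/\kappa)^2=\infty .\qedhere
\]
\end{proof}

The statements \eqref{down} will come from \eqref{up} by the duality between a covariance and its inverse, which is familiar for Gaussian vectors (Ln\v{e}ni\v{c}ka and Mat\'u\v{s} \cite{lm}).

\begin{lemma}\label{dual}
Let $\Sigma$ be a positive invertible block operator whose index set is the disjoint union of $e=\{i,k\}$, $K$ and $K'$. Then $\Sigma_{ik.K}=0$ if and only if $(\Sigma^{-1})_{ik.K'}=0$.
\end{lemma}

\begin{proof}
The inverse of the principal block of $\Sigma$ on $e\cup K$ is the Schur complement of the $K'$ block in $\Sigma^{-1}$. Taking the $e$ block of this identity gives $(\Sigma_{ee.K})^{-1}=(\Sigma^{-1})_{ee.K'}$. An invertible operator is block diagonal exactly when its inverse is.
\end{proof}

\begin{theorem}\label{fail}
Let $0<\alpha<1/4$. There is an integer $N$ such that, for every $\delta>0$ and any $3N+2$ covariance operators of infinite rank, some regular system with these covariance operators has $\rho_j\le\delta j^{-\alpha}$ for all $j$ and
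\[
\In(t)=0\quad\text{for all }t\in\mathcal T_N,\qquad\In(U_1,V_1|W)=\infty .
\]
\end{theorem}

\begin{proof}
We work with Gaussian processes $\xi(f)$ that are indexed linearly by $\ell^2$ and have bounded covariance operators. A bounded operator $G$ acts on such a process by $(G\xi)(f)=\xi(G^*f)$. Take the chain of Proposition \ref{chain}, with $\varepsilon$ small, and put
\[
F_m=\col{c_m}{d_m},\qquad G_m=\col{a_m}{b_m},\qquad F=[F_1\ \cdots\ F_N].
\]
Let $\zeta,\xi_1,\dots,\xi_N,\eta_1,\dots,\eta_N$ be independent, where $\zeta$ has covariance $M_N$ and the others have covariance $I$. By \eqref{step},
\[
E_m=\col{X^{(m)}}{Y^{(m)}}=\zeta+\sum_{l>m}F_l\xi_l
\]
has covariance $M_m$. Set $(X,Y)=E_0$.

We first choose $U$ so that the covariance of $(X,Y,U)$ is its own inverse up to signs. Let $\varphi(y)=(y+\sqrt{y^2+4})/2$, the inverse of $x\mapsto x-1/x$ on $(0,\infty)$. Since $M_0-M_0^{-1}=FF^*$, we have $M_0=\varphi(FF^*)$. The operator $\Gamma=\varphi(F^*F)$ therefore satisfies
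\[
M_0F=F\Gamma,\qquad\Gamma-\Gamma^{-1}=F^*F .
\]
Block Cholesky factorization of $\Gamma^{-1}$ gives $\Gamma=\Lambda^*\Lambda$, where $\Lambda$ is block lower triangular with invertible diagonal blocks. It uses finitely many products, inverses and square roots, so $\Lambda-I$ is small. Put $U=\Lambda\xi$. Then $U_{\le m}$ and $\xi_{\le m}$ have the same span for each $m$, and $(X,Y,U)$ has covariance
\[
\Sigma_0=\mat{M_0}{F\Lambda^*}{\Lambda F^*}{\Lambda\Lambda^*}.
\]
With $J=\diag(I,-I)$ in the same block form,
\[
\Sigma_0J\Sigma_0=\mat{M_0^2-F\Gamma F^*}{(M_0F-F\Gamma)\Lambda^*}{\Lambda(M_0F-F\Gamma)^*}{\Lambda(F^*F-\Gamma)\Lambda^*}=J,
\]
because $M_0^2-F\Gamma F^*=M_0(M_0-FF^*)=I$ and $\Lambda\Gamma^{-1}\Lambda^*=I$. Hence
\begin{equation}\label{self}
(J\Sigma_0J)^{-1}=\Sigma_0 .
\end{equation}

Next define
\[
\tilde V_m=G_m^*M_m^{-1}E_m+(I-G_m^*M_m^{-1}G_m)^{1/2}\eta_m,\qquad V_m=\tilde V_m+\sigma_m\xi_m .
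\]
The pair $(E_m,\tilde V_m)$ is independent of $\xi_{\le m}$, with $\Cov(\tilde V_m)=I$ and $\Cov(E_m,\tilde V_m)=G_m$. We claim that
\begin{equation}\label{primal}
U_m\perp V_m\mid U_{<m}X,\qquad U_m\perp V_m\mid U_{<m}Y,\qquad X\perp Y\mid U_{\le m}V_m ,
\end{equation}
where $\perp$ denotes conditional independence. For the third statement, conditioning on $(U_{\le m},V_m)$ is the same as conditioning on $(\xi_{\le m},\tilde V_m)$. It leaves the cross-covariance $(M_m)_{12}-a_mb_m^*=0$. For the first, $X^{(m-1)}=X^{(m)}+c_m\xi_m$ and the definition of $\sigma_m$ give
\[
V_m-a_m^*(M_m)_{11}^{-1}X^{(m-1)}=\tilde V_m-a_m^*(M_m)_{11}^{-1}X^{(m)} .
\]
The right side is uncorrelated with $X^{(m)}$ and with $\xi_{\le m}$, so it is independent of $(X,U_{\le m})$. Also $X^{(m-1)}$ is determined by $(X,U_{<m})$. This proves the first statement. The second follows in the same way from the other expression for $\sigma_m$ in \eqref{step}.

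Let $\Sigma_1$ be the covariance of $(X,Y,U,V)$. This family is obtained from $(\zeta,\xi,\eta)$ by applying the identity plus a small operator. So $\Sigma_1-I$ is small and $\Sigma_1$ is invertible. Regression gives $V=B_0(X,Y,U)+V^0$, with $V^0$ independent of $(X,Y,U)$. Both $B_0$ and $\Cov(V^0)-I$ are small.

We now define the final system, keeping the same letters. Let $(X,Y,U,W)$ be Gaussian with covariance $\tilde J\Sigma_1^{-1}\tilde J$, where $\tilde J=\diag(J,I)$ and $W_m$ takes the position of $V_m$. Put $V=B_0(X,Y,U)+V^0$, using a copy of $V^0$ that is independent of $(X,Y,U,W)$. The covariance of the whole system is again the identity plus a small operator.

Changes of sign do not affect conditional independence, so Lemma \ref{dual} turns \eqref{primal} into the statements \eqref{down}. The conditional covariance of $(X,Y,U)$ given $W$ is the inverse of the corresponding block of $\tilde J\Sigma_1\tilde J$, and by \eqref{self} this is $\Sigma_0$. The conditional covariance of $(X,Y,U,V)$ given $W$ is therefore $\Sigma_1$. Thus \eqref{primal} holds with $W$ added to each conditioning set, which is \eqref{up}. Moreover, the conditional cross-covariance of $V_1$ and $U_1$ given $W$ is $\sigma_1\Lambda_{11}^*$, which is not Hilbert--Schmidt. Hence $\In(U_1,V_1|W)=\infty$.

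Finally, multiply each of the $3N+2$ processes by the inverse square root of its own covariance. Use the resulting coordinates as the standardized Karhunen--Lo\`eve scores of a random element with the prescribed covariance operator. This changes no closed span. The operator $Q-I$ is small, so for small $\varepsilon$ the system is regular and $\rho_j\le\delta j^{-\alpha}$.
\end{proof}

For instance, all the processes in Theorem \ref{fail} can be standard Brownian motions, with arbitrarily weak correlations between them.

\begin{corollary}\label{spur}
For the system of Theorem \ref{fail}, every exhaustive sequence of reductions has $\sum_{t\in\mathcal T_N}\In_n(t)\to\infty$, although $\In(t)=0$ for each of these triples. No distribution with finite multiinformation has the same conditional independences as this system. Nor does any sequence of such distributions have conditional mutual informations that converge to those of the system.
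\end{corollary}

\begin{proof}
The operators $Q_n=I+P_n(Q-I)P_n$ converge in norm to $Q$, so $\In_n(U_1,V_1|W)\to\infty$ by Lemma \ref{cont}. All three claims now follow from \eqref{cycle}, which holds under finite multiinformation.
\end{proof}

Putting the two sections together, we arrive at the main result.

\begin{theorem}\label{main}
For $\alpha>0$, consider all regular systems, of any finite size, with $\rho_j=O(j^{-\alpha})$. The following are equivalent.
\begin{enumerate}
\item[(a)] $\alpha\ge1/4$.
\item[(b)] Every such system is approximable.
\item[(c)] Every such system satisfies all information inequalities.
\item[(d)] Every such system obeys all Shannon rules.
\end{enumerate}
For $q>0$, consider instead all regular systems with $\sum\rho_j^q<\infty$. Then each of {\rm(b)}, {\rm(c)} and {\rm(d)} is equivalent to $q\le4$. So is the statement that $\In_n(t)\to\In(t)$ for every such system, every triple and every exhaustive sequence of reductions.
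\end{theorem}

\begin{proof}
Convergence of reductions implies (b), and (b) implies (c), which implies (d). Theorem \ref{taper} gives (b) for $\alpha\ge1/4$, and Theorem \ref{reduce} gives convergence of reductions for $q\le4$. By Proposition \ref{rule} and Theorem \ref{fail}, (d) fails for $\alpha<1/4$. For $q>4$, use the same system with $1/q<\alpha<1/4$.
\end{proof}

\section{Summary}\label{sec4}

For regular Gaussian systems, finite dimensional information theory governs partial canonical correlation well beyond the range in which the total information is finite. Among power decay rates it applies exactly for exponents $\alpha\ge1/4$, and among summability conditions exactly for powers $q\le4$. Past this point, the spurious dependence created by dimension reduction can be unavoidable, whatever bases and truncation levels are used. Only covariances enter \eqref{R} and \eqref{info}. Theorem \ref{main} therefore holds for arbitrary second order processes if \eqref{info} is taken as a definition and conditional independence is read as the vanishing of all partial canonical correlations.

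Two finer questions are not settled here. The number of processes in Theorem \ref{fail} depends on $\alpha$, and we have not determined the critical exponent for a fixed number of processes. Nor do we know whether the divergence condition in \eqref{test} is sharp at the level of logarithmic factors.

\appendix
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{proposition}{0}
\section*{Technical Appendix}

Here we prove Lemma \ref{block}. All matrices are real, and $T^{-*}$ denotes the inverse of the transpose of $T$. We build the steps in reverse order, beginning with their effect on the off-diagonal block in the limit $\varepsilon=0$.

Let $\mathcal O$ be the open cone of $4\times4$ matrices with four distinct positive eigenvalues. A \emph{move} replaces an invertible matrix $T$ by $T+\Omega T^{-*}$ with $\Omega\in\mathcal O$, provided that the result is invertible. The following proof uses a standard orbit argument from control theory; compare Sussmann \cite{sus}.

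\begin{proposition}\label{moves}
If $T$ and $T'$ have positive determinants and $\|T'\|_2<\|T\|_2$, then finitely many moves lead from $T'$ to $T$.
\end{proposition}

\begin{proof}
Let $\mathcal R$ be the set of matrices reached from $T'$ by finitely many moves, including $T'$ itself. Let $\mathcal C$ be its closure within the invertible matrices. If $Z\in\mathcal C$, $\Omega\in\overline{\mathcal O}$ and $Z+\Omega Z^{-*}$ is invertible, then this matrix lies in $\mathcal C$ by continuity. By the convergence of Euler's method, $\mathcal C$ is invariant under the forward local flow of
\begin{equation}\label{flow}
\dot Z=\Omega Z^{-*}
\end{equation}
for each $\Omega\in\overline{\mathcal O}$. Along this flow, $\|Z\|_2^2$ has derivative $2\tr\Omega$.

Every nilpotent matrix lies in $\overline{\mathcal O}$, as one sees by triangularizing it and perturbing the diagonal. The negative of a nilpotent matrix is nilpotent, so the corresponding flows preserve $\mathcal C$ in both time directions. They also preserve each manifold
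\[
\mathcal G_r=\{Z:\det Z>0,\ \|Z\|_2=r\}.
\]
The nilpotent matrices $e_ie_k^*$ and $(e_i+e_k)(e_i-e_k)^*$, $i\ne k$, span the matrices of trace zero. So their vector fields \eqref{flow} span the tangent space of $\mathcal G_r$ at every point. Applying the inverse function theorem to a composition of fifteen of these flows shows that their orbits are open in $\mathcal G_r$. The orbits partition $\mathcal G_r$, which is connected. Hence $\mathcal C$ contains $\mathcal G_r$ as soon as it meets it.

Also $I\in\overline{\mathcal O}$. For $\Omega=I$ the derivative of $ZZ^*$ is $2I$. The flow from $T'$ therefore exists for all positive times and meets every $\mathcal G_r$ with $r\ge\|T'\|_2$. So $\mathcal C$ contains all these manifolds, and in particular a neighborhood of $T$.

It remains to reach $T$ exactly. For sufficiently small $\Omega_0\in\mathcal O$, the implicit function theorem gives $Z_0$ in that neighborhood with $Z_0+\Omega_0Z_0^{-*}=T$. If $Z\in\mathcal R$ is close enough to $Z_0$, then $\Omega=(T-Z)Z^*$ is close to $\Omega_0$ and lies in $\mathcal O$. This move takes $Z$ to $T$.
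\end{proof}

\begin{proof}[Proof of Lemma \ref{block}]
Let $L$ be a symmetric $8\times8$ matrix with $L_{12}$ invertible, and let $P$ and $Z$ be symmetric $4\times4$ matrices. For $\varepsilon$ near zero, define
\[
\Theta=(I+\varepsilon L_{22})L_{12}^{-1}Z(I+\varepsilon L_{11})^{-1},\qquad
\Phi_\varepsilon(L;P,Z)=L+\mat P{P\Theta^*}{\Theta P}{\Theta P\Theta^*}.
\]
This map is smooth in $(L,P,Z,\varepsilon)$. If $P$ and $Z$ are positive definite and $\varepsilon>0$ is small, then
\begin{equation}\label{abcd}
(a,b,c,d)=\varepsilon^{1/2}\bigl(Z^{1/2},\ L_{12}^*Z^{-1/2},\ P^{1/2},\ \Theta P^{1/2}\bigr)
\end{equation}
is a step from $I+\varepsilon\Phi_\varepsilon(L;P,Z)$ to $I+\varepsilon L$. The first two conditions in \eqref{step} are immediate, and both sides of the third equal
\begin{equation}\label{sig}
\sigma=\varepsilon Z^{1/2}(I+\varepsilon L_{11})^{-1}P^{1/2}.
\end{equation}
The definition of a step is symmetric in the two summands of $\mathcal K\oplus\mathcal K$. So the map $\Phi'_\varepsilon$ obtained by exchanging their roles also produces steps.

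At $\varepsilon=0$ the increment $\Phi_0(L;P,Z)-L$ depends on $L$ only through $L_{12}$, and its upper right block is $PZL_{12}^{-*}$. Every $\Omega\in\mathcal O$ is a product $PZ$ of positive definite matrices. Indeed, if $\Omega=SDS^{-1}$ with $D$ diagonal, take $P=SS^*$ and $Z=S^{-*}DS^{-1}$. Since the eigenvalues are distinct, these factors can locally be chosen smooth in $\Omega$.

Take moves $\Omega_1,\dots,\Omega_n$ from $T'$ to $T$, as provided by Proposition \ref{moves}, and factor each of them. Applying the corresponding maps $\Phi_0$ in turn to $H'$ gives a matrix with upper right block $T$ and diagonal blocks $H'_{ii}+D_i$. The matrices $D_1,D_2$ depend only on $T'$ and the chosen factors. Put $s_0=\max_i\|D_i\|$. By hypothesis,
\[
\bar P_i=H_{ii}-H'_{ii}-D_i,\qquad i=1,2,
\]
are positive definite.

Now start from $\tilde H'$ and apply the same $n$ maps with parameter $\varepsilon$, letting the last move $\Omega$ vary near $\Omega_n$. Follow them by $\Phi_\varepsilon(\,\cdot\,;P_1,\tau I)$ and $\Phi'_\varepsilon(\,\cdot\,;P_2,\tau I)$, where $\tau$ is real. Call the result $\Psi(\Omega,P_1,P_2;\tilde H',\varepsilon,\tau)$. This map is smooth near $(\Omega_n,\bar P_1,\bar P_2;H',0,0)$, because all the intermediate upper right blocks are invertible there.

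When $\tau=0$, the last two maps simply add $\diag(P_1,P_2)$. So $\Psi$ equals $H$ at the base point. For $(\tilde H',\varepsilon,\tau)=(H',0,0)$ its upper right block is $T_*+\Omega T_*^{-*}$, where $T_*$ is the matrix reached before the last move. The derivative of $\Psi$ in $(\Omega,P_1,P_2)$ at the base point is thus block triangular, and it is an isomorphism onto the symmetric $8\times8$ matrices.

By the implicit function theorem, the equation $\Psi=\tilde H$ has a solution for all $(\tilde H,\tilde H',\varepsilon,\tau)$ in a product neighborhood of $(H,H',0,0)$. After shrinking that neighborhood, the solution stays in a compact set on which $\Omega\in\mathcal O$ and $P_1,P_2$ are positive definite. Fix one $\tau>0$ in the neighborhood. Every matrix $P$ or $Z$ used in the $n_0=n+2$ maps then ranges over a compact set of positive definite matrices. The intermediate matrices $L$, and the inverses of their upper right blocks, are bounded. Read in reverse order, the maps give steps from $I+\varepsilon\tilde H$ to $I+\varepsilon\tilde H'$. The bounds on their sizes and on $\sigma$ follow from \eqref{abcd} and \eqref{sig}.
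\end{proof}

\end{document}
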